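\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\norm}[1]{\|#1\|}

\title{\bf Escaping Saddle Points with Accelerated Successive Convex Approximation at a Rate Set by the Surrogate Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive convex approximation (SCA) minimizes a non-convex function through a sequence of convex surrogates. Bedi, Rajawat and Aggarwal stated that a perturbed SCA method reaches an $\epsilon$ second-order stationary point in $\mathcal O(L_1\Delta\epsilon^{-2})$ iterations times the fourth power of a logarithm. Here $\Delta$ is the initial gap, and $L_1,L_2$ are the Lipschitz constants of the gradient and the Hessian. The best gradient methods need $\mathcal O(\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ iterations times a logarithm. We give an accelerated SCA method that needs
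$\mathcal O(\Delta L_2^{1/2}\epsilon^{-3/2}+\Delta\ell^{1/2}L_2^{1/4}\epsilon^{-7/4})$
iterations times a single logarithm, where $\ell$ measures only the curvature that the surrogates fail to capture. The constant $L_1$ does not appear and may be infinite. The surrogates need not be quadratic or twice differentiable. Apart from the logarithm, the rate matches a lower bound. We also show that every method limited to the information used by the earlier perturbed SCA method needs $\Omega(d)$ iterations in dimension $d$, so the earlier bound does not hold under its stated assumptions.
\end{abstract}

\section{Introduction}

Non-convex optimization problems arise throughout machine learning, signal processing and communications. Global minimization is out of reach in general. In many structured problems, such as tensor decomposition \cite{Ge15}, it is enough to find a point with a small gradient and an almost positive semidefinite Hessian. The main obstacle to finding such a point is the presence of saddle points.

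Gradient methods for this task are well understood. Successive convex approximation (SCA) is a common alternative, which keeps the convex structure of the objective inside a surrogate and solves a convex problem at each step \cite{Scutari14,ScutariSun}. Bedi, Rajawat and Aggarwal \cite[Theorem 1]{Bedi19} proposed a perturbed version, P-SCA. They stated that it finds an $\epsilon$ second-order stationary point (SOSP) with probability $1-\delta$ in
\begin{equation}\label{eq:old}
\mathcal O\Big(\frac{L_1\Delta}{\epsilon^2}\log^4\frac{dL_1\Delta}{\epsilon^2\delta}\Big)
\end{equation}
iterations. This is the rate of perturbed gradient descent \cite{Jin17}. It is slower than accelerated gradient methods, and it does not improve when the surrogates become more accurate.

We ask whether accurate surrogates allow SCA to reach a SOSP in fewer iterations than any gradient method, and we show that they do. Our perturbed accelerated SCA algorithm (PA-SCA) uses
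\begin{equation}\label{eq:new}
\mathcal O\Big(N\sqrt{\kappa}\,\log\frac{2d\kappa N}{\delta}\Big),
\qquad N=1+\frac{\Delta\sqrt{L_2}}{\epsilon^{3/2}},
\end{equation}
convex subproblems and gradients. Here $\kappa\ge1$ is the relative curvature error of the surrogates. A curvature error of at most $\ell$ gives $\kappa=\mathcal O(1+\ell/\sqrt{L_2\epsilon})$. Plain linearization has $\ell=L_1$ and recovers the best known gradient rate. Better surrogates lower the bound, down to the $\epsilon^{-3/2}$ rate of cubic regularization. Table~\ref{tab} summarizes the comparison.

A new algorithm is needed for this. P-SCA observes only function values, gradient norms and minimizers of surrogates. We prove that any such method needs $\Omega(d)$ iterations on instances that satisfy all the assumptions of \cite{Bedi19}. Thus \eqref{eq:old} is false in the generality in which it was stated.

\begin{table}[h]
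\centering\small
\begin{tabular}{llll}
\toprule
Method & Model of the objective & Output & Iterations\\
\midrule
P-SCA, as stated in \cite{Bedi19} & convex surrogate & SOSP & $\Delta L_1\epsilon^{-2}\cdot\log^4$\\
\cite{Carmon18,Neon2,ZhangLi} & gradients or Hessian-vector products & SOSP & $\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}\cdot\log$\\
\cite{Adil} & Hessian matrix with error $\ell$ & FOSP & $\Delta \ell^{1/2}L_2^{1/4}\epsilon^{-7/4}\cdot\mathrm{polylog}$\\
Theorem~\ref{thm:main} & convex surrogate with error $\ell$ & SOSP & $\Delta \ell^{1/2}L_2^{1/4}\epsilon^{-7/4}\cdot\log$\\
\bottomrule
\end{tabular}
\caption{Leading terms for $\ell\ge\sqrt{L_2\epsilon}$. FOSP stands for first-order stationary point.}\label{tab}
\end{table}

\section{Related Work}

Noisy and perturbed gradient descent escape strict saddle points \cite{Ge15,Jin17}. Acceleration improves the dependence on the accuracy to $\epsilon^{-7/4}$ \cite{Agarwal,Carmon18,Jin18}, and one logarithm of the dimension suffices even without Hessian-vector products \cite{Neon2,ZhangLi}. For first-order stationarity no logarithm is needed \cite{LiLin,Marumo}. The rate $\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}$ was recently shown to be optimal for deterministic \cite{Zhou} and randomized \cite{Zhang26} gradient methods. Some logarithmic dependence on $d$ is needed to find negative curvature from matrix-vector products \cite{Simchowitz}.

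For SCA and majorization-minimization, the non-convex theory mostly concerns first-order stationarity \cite{Scutari14,ScutariSun,Mairal}. Measuring a surrogate by the Lipschitz constant of the gradient of its error is due to Mairal \cite{Mairal}, and our accuracy assumption is a local relaxation of that condition. Second-order guarantees for SCA were proposed in \cite{Bedi19}. There is a later journal article \cite{Bedi22}; our statements about P-SCA refer only to \cite{Bedi19}. Davis, D\'iaz and Drusvyatskiy \cite{Davis} escape saddle points of the Moreau envelope with a non-accelerated method, using an inner loop of model-based steps for each proximal point.

With exact Hessians, cubic regularization needs $\mathcal O(N)$ iterations \cite{NP}. This persists for Hessian errors of order $\sqrt{L_2\epsilon}$ \cite{XuRM}. The rate closest to ours is due to Adil, Bullins, Sidford and Zhang \cite{Adil}, who allow larger errors and also economize on Hessian queries. Their method finds first-order stationary points, works with the eigendecomposition of an explicit matrix, and loses several logarithms. Ours finds second-order stationary points and accesses a general convex surrogate only by minimizing it.

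Several of our tools are borrowed. The momentum step is of the Monteiro--Svaiter type \cite{MS}, with the surrogate acting as a nonlinear preconditioner, as in \cite{Maddison}. The energy function follows \cite{Jin18}, and the averaging argument for small gradients follows \cite{LiLin,Marumo}. Searching for curvature with gradient differences comes from \cite{Neon,Neon2}. Running a convex method until it exposes non-convexity comes from \cite{Carmon17,Royer}. Comparing two runs to bound the volume of bad perturbations comes from \cite{Jin17}. The new step is Lemma~\ref{lem:two}, which applies an indefinite energy inequality to the \emph{difference} of two runs. It tolerates a nonlinear error of constant relative size in every step, so one subproblem per step is enough.

\section{Preliminaries}

Norms are Euclidean or operator norms, and $\mathbb B_{\y}(r)$ is the closed ball of radius $r$ around $\y$. Throughout, $\epsilon>0$ and $\gamma:=\sqrt{L_2\epsilon}$.

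\medskip\noindent\textbf{Definition 1.} A point $\x$ is an \emph{$\epsilon$-FOSP} of $U$ if $\norm{\nabla U(\x)}\le\epsilon$.

\medskip\noindent\textbf{Definition 2.} An $\epsilon$-FOSP $\x$ is an \emph{$\epsilon$-SOSP} if also $\lambda_{\min}(\nabla^2U(\x))\ge-\gamma$.

\medskip\noindent We use the standard Taylor bounds \cite[Lemma 1]{NP}. If $\nabla^2f$ is $L$-Lipschitz, then
\begin{align}
\norm{\nabla f(\x+\p)-\nabla f(\x)-\nabla^2f(\x)\p}&\le \tfrac L2\norm{\p}^2,\label{eq:t1}\\
|f(\x+\p)-f(\x)-\nabla f(\x)^T\p-\tfrac12\p^T\nabla^2f(\x)\p|&\le \tfrac L6\norm{\p}^3.\label{eq:t2}
\end{align}
Arithmetic and subproblem solutions are exact. All algorithms and choices of surrogates are measurable.

\section{Problem Formulation}

We seek an $\epsilon$-SOSP of the problem $\min_{\x\in\mathbb R^d}U(\x)$, starting from a point $\ba_0$. At each $\y$ a convex surrogate $\tilde U(\cdot;\y)$ is available. Standard SCA iterates
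\[
\hat\x(\x_t)=\arg\min_{\x}\tilde U(\x;\x_t),\qquad \x_{t+1}=\x_t+\eta(\hat\x(\x_t)-\x_t).
\]
P-SCA also perturbs $\x_t$ when $\norm{\nabla U(\x_t)}$ is small, and stops if $U$ does not decrease enough afterwards.

PA-SCA works in rounds. A round has an anchor $\ba$ and a level $\lambda\ge\gamma$, which is its current upper bound on $-\lambda_{\min}(\nabla^2U(\ba))$. Put $\rho=\lambda/L_2$ and define the rescaled functions
\begin{align*}
V(\x)&=\frac{U(\ba+\rho\x)-U(\ba)}{\lambda\rho^2},\qquad
F(\x)=V(\x)-\nabla V(0)^T\x+\tfrac18\norm{\x}^2,\\
D(\p)&=\frac{\tilde U(\ba+\rho\p;\ba)-\tilde U(\ba;\ba)-\rho\nabla U(\ba)^T\p}{\lambda\rho^2}.
\end{align*}
The function $V$ is used to decrease the objective. The function $F$ is stationary at $0$ and is used to search for negative curvature. For a parameter $M>0$, the only subproblem we solve is
\begin{equation}\label{eq:sub}
S(\g)=\arg\min_{\p}\Big\{\g^T\p+D(\p)+\frac M2\norm{\p}^2\Big\}.
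\end{equation}
Equivalently, $\ba+\rho S(\g)$ minimizes
$\tilde U(\x;\ba)+(\lambda\rho\g-\nabla U(\ba))^T\x+\frac{M\lambda}2\norm{\x-\ba}^2$.
This is the usual SCA subproblem with a linear term and a proximal term added. It splits over blocks whenever the surrogate does.

Given $f\in\{V,F\}$ and $\beta\in[0,1]$, one step updates a position $\x_k$ and a momentum $\w_k$ by
\begin{equation}\label{eq:step}
\begin{aligned}
\y_k&=\x_k+\beta\w_k,&\qquad \p_k&=S(\nabla f(\y_k)),\\
\x_{k+1}&=\y_k+\p_k,& \w_{k+1}&=\beta\w_k-\nabla f(\x_{k+1})/M.
\end{aligned}
\end{equation}
With $N$ as in \eqref{eq:new} and $\kappa$ as in Assumption~\ref{a3} below, the parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
m=\lceil12\sqrt\kappa\rceil,\qquad M=m^2,\qquad R=\lceil3\cdot10^4N\rceil,\qquad J=\lceil\tfrac13\log_2(2N)\rceil,\\
\omega=\frac{\delta}{R\sqrt d},\qquad T=1+\Big\lceil42m\log\frac{256m}{\omega}\Big\rceil,\qquad r=\frac{\omega}{4\sqrt T(80m)^2}.
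\end{gathered}
\end{equation}
The numerical constants have not been optimized.

\begin{algorithm}[ht]
\caption{PA-SCA}\label{alg:main}
\begin{algorithmic}[1]
\State $\ba\gets\ba_0$, $\lambda\gets2^J\gamma$
\For{at most $R$ rounds}
\State Form $\rho,V,F,S$ at $(\ba,\lambda)$, and let $\mathit{out}$ be the result of \textsc{Probe}
\State \textbf{if} $\mathit{out}=\mathsf{none}$ and $\lambda=\gamma$ \textbf{then} replace $\mathit{out}$ by the result of \textsc{Descend}
\State \textbf{if} $\mathit{out}=\mathsf{none}$ \textbf{then} $\lambda\gets\lambda/2$
\State \textbf{if} $\mathit{out}=(\mathsf{move},\z)$ \textbf{then} $\ba\gets\ba+\rho\z$, $\lambda\gets2\lambda$
\State \textbf{if} $\mathit{out}=(\mathsf{stop},\z)$ \textbf{then return} $\ba+\rho\z$
\EndFor
\State Report failure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Probe}}
\begin{algorithmic}[1]
\State $f\gets F$, $\beta\gets1-1/m$, $\w_0\gets0$; draw $\x_0$ uniformly from $\mathbb B_0(r)$
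\For{$k=0,\dots,T-1$}
\State Perform step \eqref{eq:step}
\If{$\nabla F(\x_{k+1})^T\x_{k+1}<\norm{\x_{k+1}}^2/8$}
\State \textbf{return} $(\mathsf{move},\z)$, where $\z=\pm\x_{k+1}/(8\norm{\x_{k+1}})$ and $\nabla V(0)^T\z\le0$
\EndIf
\EndFor
\State \textbf{return} $\mathsf{none}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Descend}}
\begin{algorithmic}[1]
\State $f\gets V$, $\beta\gets1$, $\x_0\gets0$, $\w_0\gets0$
\For{$k=0,\dots,m-1$}
\State Perform step \eqref{eq:step}
\If{$\norm{\p_k}>1/2$}
\State Find $\bar\p$ on the segment $[-\w_k,\p_k]$ with $\norm{\bar\p}=1/2$ (report failure if none exists)
\State \textbf{return} $(\mathsf{move},\y_k+\bar\p)$
\EndIf
\State \textbf{if} $V(\x_{k+1})\le-1/400$ \textbf{then return} $(\mathsf{move},\x_{k+1})$
\EndFor
\State \textbf{return} $(\mathsf{stop},\frac1m\sum_{k=1}^m\x_k)$
\end{algorithmic}
\end{algorithm}

The analysis in \cite{Bedi19} treats an SCA step as an inexact gradient step. We treat it as an inexact \emph{proximal} step, which is what removes $L_1$. The optimality condition of \eqref{eq:sub} is $\nabla f(\y_k)+\nabla D(\p_k)+M\p_k=0$. Hence
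\begin{equation}\label{eq:err}
\x_{k+1}=\y_k-\frac{\nabla f(\x_{k+1})}M+\e_k,\qquad
M\e_k=\nabla f(\x_{k+1})-\nabla f(\y_k)-\nabla D(\p_k).
\end{equation}
Curvature shared by the objective and the surrogate cancels in $\e_k$.

\section{Convergence analysis}

We first give the assumptions and the surrogates that satisfy them. We then state the main theorem, the lemmas behind it, and its proof.

\subsection{Required assumptions}

\begin{assumption}\label{a1}
The function $U$ is twice differentiable, $\nabla^2U$ is $L_2$-Lipschitz with $L_2>0$, and $U(\ba_0)-\inf U\le\Delta$.
\end{assumption}

\begin{assumption}\label{a2}
For each $\y$, the function $\tilde U(\cdot;\y)$ is convex and continuously differentiable, and $\nabla\tilde U(\y;\y)=\nabla U(\y)$.
\end{assumption}

\begin{assumption}\label{a3}
There is $\kappa\ge1$ with the following property. Whenever $\lambda\ge\gamma$ and $\nabla^2U(\y)\succeq-\lambda I$, the map $\nabla\tilde U(\cdot;\y)-\nabla U$ is $\kappa\lambda$-Lipschitz on $\mathbb B_{\y}(\lambda/L_2)$.
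\end{assumption}

Compared with \cite{Bedi19}, we drop the Lipschitz continuity of $U$ and of $\nabla U$, and the strong convexity of the surrogate. We add Assumption~\ref{a3}, which quantifies the accuracy of the surrogate. It allows a larger error where $U$ has large negative curvature, since no convex function can reproduce that curvature. It holds with
\begin{equation}\label{eq:kappa}
\kappa=2+2\ell/\gamma
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] \emph{Smooth surrogates.} If $\nabla U$ is $L_1$-Lipschitz and $\nabla\tilde U(\cdot;\y)$ is $\tilde L$-Lipschitz, take $\ell=L_1+\tilde L$. The linearization of $U$ has $\tilde L=0$ and is available for every objective considered in \cite{Bedi19}.
\item[(b)] \emph{Partial linearization.} Let $U=U_1+U_2$, with $U_1$ convex and $\nabla U_2$ being $\ell$-Lipschitz. Take $\tilde U(\x;\y)=U_1(\x)+\nabla U_2(\y)^T\x$. The gradient error is $\nabla U_2(\y)-\nabla U_2(\x)$, so the curvature of $U_1$ plays no role.
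\item[(c)] \emph{Parallel block surrogates.} Let $U$ be convex in each block, and take $\tilde U(\x;\y)=\sum_iU(\x^{(i)},\y^{(-i)})$. Let $\ell$ bound the norm of $\nabla^2U$ with its diagonal blocks set to zero. On $\mathbb B_{\y}(\lambda/L_2)$ the Hessians of $\tilde U(\cdot;\y)$ and $U$ are each within $\lambda$ of their values at $\y$. They therefore differ by at most $\ell+2\lambda$.
\item[(d)] \emph{Convexified quadratic models.} Let $\hat H$ be symmetric with $\norm{\hat H-\nabla^2U(\y)}\le\ell$. Take the quadratic surrogate whose Hessian is the positive part $\hat H_+$. Then $\norm{\hat H_+-\hat H}\le\lambda+\ell$, and $\norm{\hat H-\nabla^2U(\x)}\le\lambda+\ell$ on the ball. In particular $\ell=0$ gives $\kappa=2$, however non-convex $U$ is.
\end{itemize}

\subsection{Main results}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\delta\in(0,1)$, and put $N=1+\Delta\sqrt{L_2}\,\epsilon^{-3/2}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\epsilon$-SOSP of $U$. On every run it forms $\mathcal O(N)$ surrogates and uses
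\[
\mathcal O\Big(N\sqrt\kappa\,\log\frac{2d\kappa N}{\delta}\Big)
\]
subproblems \eqref{eq:sub} and evaluations of $U$ and $\nabla U$. The implied constants are absolute. In particular, if $\kappa$ is given by \eqref{eq:kappa} and $\epsilon^{3/2}\le\Delta\sqrt{L_2}$, the count is
\[
\mathcal O\bigg(\Big(\frac{\Delta L_2^{1/2}}{\epsilon^{3/2}}+\frac{\Delta\,\ell^{1/2}L_2^{1/4}}{\epsilon^{7/4}}\Big)\log\frac{2d\kappa N}{\delta}\bigg).
\]
\end{thm}

The factor $N\sqrt\kappa$ matches a lower bound. By \cite[Theorem 3.1]{Zhang26}, there are absolute constants $c_0,C_0>0$ such that the following holds when $\epsilon\le c_0L_1^2/L_2$ and $\Delta L_2^{1/2}\epsilon^{-3/2}\ge C_0$. In some finite dimension, every randomized algorithm that finds an $\epsilon$-FOSP with probability $2/3$ on all functions with parameters $(\Delta,L_1,L_2)$ needs $c_0\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}$ value and gradient queries. Apply this with $L_1=\kappa\gamma$ and with linearizations as surrogates. They satisfy Assumptions \ref{a2} and \ref{a3}, and each is determined by one query. So for $\kappa$ and $N$ above absolute constants, $\Omega(N\sqrt\kappa)$ queries are needed in high dimension, even if a query at $\y$ returns $U(\y)$, $\nabla U(\y)$ and the whole function $\tilde U(\cdot;\y)$.

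The same work gives a separation from gradient methods. Its hard functions are convex quadratics plus a term with Hessian norm $\mathcal O(\gamma)$ \cite[Construction 5.1 and Section 6.1]{Zhang26}. Partial linearization has $\kappa=\mathcal O(1)$ on them. PA-SCA therefore needs $\mathcal O(N\log(2dN/\delta))$ iterations, whereas gradient methods need $\Omega(N\sqrt{L_1/\gamma})$. This compares iteration counts; a subproblem can cost more than a gradient.

The next theorem shows that the minimizers $\hat\x(\y)$ are not enough. A \emph{best-response algorithm} is a randomized algorithm that learns about the instance only by choosing points $\y$ and observing $U(\y)$, $\norm{\nabla U(\y)}$ and $\hat\x(\y)$.

\begin{thm}\label{thm:lower}
There are absolute constants $L_0,L_1,L_2,\epsilon_0>0$ and, for each $d\ge2$, a family of instances on $\mathbb R^d$ with the following properties.
\begin{itemize}
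\item[(i)] $U$, $\nabla U$ and $\nabla^2U$ are Lipschitz with constants $L_0$, $L_1$ and $L_2$, and $U(0)-\min U\le1$. The surrogates are quadratics that satisfy Assumption~\ref{a2} and have Hessians between $\frac12I$ and $\frac32I$.
\item[(ii)] For every $\epsilon\le\epsilon_0$ and every best-response algorithm making at most $k$ queries, there is an instance on which it outputs an $\epsilon$-SOSP with probability at most $16(k+1)/d$.
\end{itemize}
\end{thm}

P-SCA is a best-response algorithm with at most two queries per iteration, and (i) implies Assumptions 1--3 of \cite{Bedi19}. For fixed $\epsilon\le\epsilon_0$ and $\delta=1/2$ it thus needs $\Omega(d)$ iterations, contrary to \eqref{eq:old}. (The proof of Lemma 5 in \cite{Bedi19} cancels the errors of two coupled runs, although they depend on the iterates.) By case (a), PA-SCA solves the same instances in $\mathcal O(\log d)$ iterations.

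\medskip
We turn to the proof of Theorem~\ref{thm:main}. Call a round \emph{valid} if $\nabla^2U(\ba)\succeq-\lambda I$. In a valid round, $V$ and $F$ have $1$-Lipschitz Hessians and $H:=\nabla^2V(0)\succeq-I$. So for $f\in\{V,F\}$,
\begin{equation}\label{eq:hess}
\norm{\nabla^2f-H}\le\tfrac54\quad\text{and}\quad\nabla^2f\succeq-2I\qquad\text{on }\mathbb B_0(1).
\end{equation}
Define $\bn(\p)=\nabla D(\p)-H\p$. Then
\[
\bn(\p)=\frac{\nabla\tilde U(\ba+\rho\p;\ba)-\nabla U(\ba+\rho\p)}{\lambda\rho}+\big(\nabla V(\p)-\nabla V(0)-H\p\big).
\]
On $\mathbb B_0(1)$ the first term is $\kappa$-Lipschitz by Assumption~\ref{a3}, and the second is $1$-Lipschitz. Hence
\begin{equation}\label{eq:n}
\bn(0)=0,\qquad \bn\text{ is $2\kappa$-Lipschitz on }\mathbb B_0(1).
\end{equation}
Since $M\ge144\kappa$, it follows that whenever $\y,\p,\y+\p\in\mathbb B_0(1)$,
\begin{equation}\label{eq:rel}
\norm{\nabla f(\y+\p)-\nabla f(\y)-\nabla D(\p)}\le(\tfrac54+2\kappa)\norm{\p}\le\tfrac M4\norm{\p}.
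\end{equation}

The first lemma is an energy inequality. We state it for arbitrary vectors because it will also be applied to the difference of two runs.

\begin{lemma}\label{lem:energy}
Let $\beta\in[0,1]$ and $\x,\w,\p,\g\in\mathbb R^d$. Put $\s=\beta\w+\p$, $\x'=\x+\s$, $\w'=\beta\w-\g/M$ and $\e=\p+\g/M$. Suppose that a function $f$ and a number $\tau\ge0$ satisfy
\begin{equation}\label{eq:hyp}
f(\x')-f(\x)\le\g^T\s+\norm{\s}^2+\frac\tau2,\qquad \norm{\e}^2\le\frac{\norm{\p}^2}4+\frac\tau M.
\end{equation}
Then $E=f(\x)+\frac M2\norm{\w}^2$ and $E'=f(\x')+\frac M2\norm{\w'}^2$ satisfy
\begin{equation}\label{eq:energy}
E'\le E-\Big(\frac M2(1-\beta^2)-2\Big)\norm{\w}^2-\frac M4\norm{\p}^2+\tau.
\end{equation}
In a valid round, every step \eqref{eq:step} with $\x_k,\y_k,\p_k,\x_{k+1}\in\mathbb B_0(1)$ satisfies $\norm{\e_k}\le\norm{\p_k}/4$, and satisfies \eqref{eq:energy} with $\tau=0$.
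\end{lemma}

\begin{proof}
Expanding the squares gives
\[
\g^T\s+\frac M2\norm{\w'}^2=\frac M2\big(\beta^2\norm{\w}^2+\norm{\e}^2-\norm{\p}^2\big).
\]
Combining this with \eqref{eq:hyp} and $\norm{\s}^2\le2\norm{\w}^2+2\norm{\p}^2$, we get
\[
E'-E\le-\Big(\frac M2(1-\beta^2)-2\Big)\norm{\w}^2-\Big(\frac{3M}8-2\Big)\norm{\p}^2+\tau.
\]
As $M\ge16$, this proves \eqref{eq:energy}. For the last claim take $\g=\nabla f(\x_{k+1})$. The first part of \eqref{eq:hyp} follows from $\nabla^2f\succeq-2I$. The bound on $\e_k$ follows from \eqref{eq:err} and \eqref{eq:rel}.
\end{proof}

The next two lemmas describe the two subroutines. \textsc{Descend} either decreases the objective or finds a small gradient. \textsc{Probe} either decreases the objective or, with high probability, justifies halving the level.

\begin{lemma}\label{lem:descend}
In a valid round, \textsc{Descend} returns either $(\mathsf{move},\z)$ with $\norm{\z}\le1$ and $V(\z)\le-1/400$, or $(\mathsf{stop},\z)$ with $\norm{\z}\le1/4$ and $\norm{\nabla V(\z)}\le1/4$.
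\end{lemma}

\begin{lemma}\label{lem:probe}
In a valid round, if \textsc{Probe} returns $(\mathsf{move},\z)$, then $\norm{\z}\le1$ and $V(\z)\le-10^{-4}$. If $\lambda_{\min}(H)<-1/2$, then it returns $\mathsf{none}$ with probability at most $\delta/R$.
\end{lemma}

Lemma~\ref{lem:probe} rests on two further facts. Say that a run of \textsc{Probe} \emph{survives} if it returns $\mathsf{none}$. A surviving run contracts to the origin at the accelerated rate. On the other hand, two runs that start far enough apart along a direction of negative curvature cannot both contract.

\begin{lemma}\label{lem:one}
In a valid round, all points $\x_k,\y_k$ computed by \textsc{Probe} have norm at most $b:=80mr\le1/8$. If the run survives, then $\norm{\x_T}\le\omega r/8$.
\end{lemma}

\begin{lemma}\label{lem:two}
In a valid round, let $\bv$ be a unit eigenvector of $H$ with eigenvalue less than $-1/2$. If $\x_0$ and $\x_0+t\bv$ lie in $\mathbb B_0(r)$ and the runs from both points survive, then $|t|\le\omega r$.
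\end{lemma}

Lemmas \ref{lem:descend}--\ref{lem:two} and Theorem~\ref{thm:lower} are proved in the supplementary material below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $R$ rounds. Each forms one surrogate and performs at most $T+m$ steps, so the cost bound follows from \eqref{eq:par}. It remains to prove correctness. Note that $\lambda/\gamma$ always belongs to $\{1,2,4,\dots\}$.

\emph{The first round is valid.} Suppose that $\lambda_{\min}(\nabla^2U(\ba_0))=-\mu<0$. Take a step of length $2\mu/L_2$ along a corresponding eigenvector, with the sign that makes the linear term nonpositive. By \eqref{eq:t2}, $U$ decreases by at least $2\mu^3/(3L_2^2)$. Since $\Delta L_2^2=(N-1)\gamma^3$, we obtain $\mu^3\le\frac32\Delta L_2^2\le2N\gamma^3\le(2^J\gamma)^3$.

\emph{All rounds are valid with high probability.} Call a round \emph{faulty} if it is valid, $\lambda_{\min}(H)<-1/2$, and \textsc{Probe} returns $\mathsf{none}$. Conditionally on the past, a round is faulty with probability at most $\delta/R$ by Lemma~\ref{lem:probe}. So with probability at least $1-\delta$ no round is faulty, and we assume this from now on.

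Consider a valid round. If it moves, the anchor changes by at most $\rho$. The new Hessian is then at least $-(\lambda+L_2\rho)I=-2\lambda I$, so the next round is valid. If it halves the level, then $\nabla^2U(\ba)\succeq-\frac\lambda2I$ because the round is not faulty, and again the next round is valid. By induction all rounds are valid.

\emph{The algorithm stops.} By Lemmas \ref{lem:descend} and \ref{lem:probe}, each move decreases $U(\ba)$ by at least $10^{-4}\lambda\rho^2\ge10^{-4}\gamma^3/L_2^2$. Hence there are at most $10^4N$ moves. The number of halvings is at most $J$ plus the number of moves, and $J\le2N$. Thus at most $2\cdot10^4N+2N<R$ rounds end without stopping, so some round returns $(\mathsf{stop},\z)$.

\emph{The output is an $\epsilon$-SOSP.} In that round $\lambda=\gamma$ and \textsc{Probe} returned $\mathsf{none}$, so $\nabla^2U(\ba)\succeq-\frac\gamma2I$. Since $\gamma\rho=\epsilon$, Lemma~\ref{lem:descend} gives
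\[
\norm{\nabla U(\ba+\rho\z)}=\epsilon\norm{\nabla V(\z)}\le\frac\epsilon4,\qquad
\lambda_{\min}(\nabla^2U(\ba+\rho\z))\ge-\frac\gamma2-\frac{L_2\rho}4=-\frac{3\gamma}4.\qedhere
\]
\end{proof}

\section{Conclusion and future directions}

With momentum and linearly modified subproblems, SCA finds a second-order stationary point at a rate governed by the error of its surrogates. The bound has one logarithm, does not involve the Lipschitz constant of the gradient, and ranges from $\epsilon^{-7/4}$ to $\epsilon^{-3/2}$ as the surrogates improve. Methods that see only the unmodified surrogate minimizers, function values and gradient norms need a number of iterations linear in the dimension.

Our algorithm needs the values of $\kappa$, $L_2$ and $\Delta$, and it solves its subproblems exactly. The lower bound we use does not account for the logarithm. Natural next steps are to adapt to an unknown $\kappa$, to allow inexact subproblem solutions, and to handle constraints.

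\newpage
\section*{Supplementary Material}

In Appendices 2--4 we write
\[
A=H+\tfrac14I,\qquad \bh(\x)=\nabla F(\x)-A\x,\qquad q(\x)=\nabla F(\x)^T\x.
\]
Since $F(0)=0$, $\nabla F(0)=0$ and $\nabla^2F(0)=A$, the Taylor bounds give
\begin{equation}\label{eq:h}
\norm{\bh(\x)}\le\tfrac12\norm{\x}^2,\qquad |q(\x)-\x^TA\x|\le\tfrac12\norm{\x}^3,\qquad |F(\x)-\tfrac12\x^TA\x|\le\tfrac16\norm{\x}^3.
\end{equation}
A point $\x$ \emph{passes} if $q(\x)\ge\norm{\x}^2/8$. A run of \textsc{Probe} survives exactly when $\x_1,\dots,\x_T$ all pass.

\section*{Appendix 1: Proof of Lemma~\ref{lem:descend}}

Put $\nu=1/400$ and $E_k=V(\x_k)+\frac M2\norm{\w_k}^2$, so that $E_0=0$. We show by induction that if $k\le m$ steps have been completed without returning, then
\begin{equation}\label{eq:ind}
E_k\le\nu,\qquad \max_{j\le k}\norm{\w_j}^2\le\frac{4\nu}M,\qquad \sum_{j<k}\norm{\p_j}^2\le\frac{8\nu}M.
\end{equation}
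This is clear for $k=0$. As $M=m^2$, \eqref{eq:ind} implies
\begin{equation}\label{eq:loc}
\norm{\x_k}\le\sum_{j<k}(\norm{\w_j}+\norm{\p_j})\le(2+\sqrt8)\sqrt\nu\le\tfrac14,\qquad \norm{\w_k}\le\tfrac1{10}.
\end{equation}
Assume \eqref{eq:ind} for some $k<m$. Then $\norm{\y_k}\le1/2$, and there are two cases.

\medskip\noindent\textbf{Case I ($\norm{\p_k}\le1/2$).} Here $\norm{\x_{k+1}}\le1$, and Lemma~\ref{lem:energy} applies to steps $0,\dots,k$ with $\beta=1$. Summing \eqref{eq:energy},
\[
E_{k+1}+\frac M4\sum_{j\le k}\norm{\p_j}^2\le2\sum_{j\le k}\norm{\w_j}^2\le\frac{8\nu m}{M}\le\nu.
\]
If $V(\x_{k+1})\le-\nu$, the returned point has the required properties. Otherwise
$\frac M2\norm{\w_{k+1}}^2+\frac M4\sum_{j\le k}\norm{\p_j}^2\le2\nu$,
and \eqref{eq:ind} holds for $k+1$.

\medskip\noindent\textbf{Case II ($\norm{\p_k}>1/2$).} The point $\bar\p$ exists because $\norm{\w_k}<1/2$, and $\norm{\y_k+\bar\p}\le1$. Let
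\[
\phi(\p)=V(\y_k)+\nabla V(\y_k)^T\p+D(\p)+\tfrac M2\norm{\p}^2.
\]
For $\norm{\p}\le1/2$, integrating \eqref{eq:rel} along the segment $[0,\p]$ gives
\[
V(\y_k+\p)+\tfrac{3M}8\norm{\p}^2\le\phi(\p)\le V(\y_k+\p)+\tfrac{5M}8\norm{\p}^2.
\]
The function $\phi$ is convex and is minimized at $\p_k$, so $\phi(\bar\p)\le\phi(-\w_k)$. Since $\y_k-\w_k=\x_k$,
\[
V(\y_k+\bar\p)+\tfrac{3M}{32}\le V(\x_k)+\tfrac{5M}8\norm{\w_k}^2=E_k+\tfrac M8\norm{\w_k}^2\le\tfrac32\nu.
\]
Hence $V(\y_k+\bar\p)\le-\nu$, as required.

\medskip
Finally, suppose that all $m$ steps are completed, and let $\z=\frac1m\sum_{k=1}^m\x_k$. By \eqref{eq:loc}, $\norm{\z}\le1/4$. The momentum update gives $\sum_{k=1}^m\nabla V(\x_k)=-M\w_m$, so the average of these gradients has norm $m\norm{\w_m}\le1/10$. Apply \eqref{eq:t1} at $\z$ and average over $k$. The linear terms cancel, which leaves
\[
\Big\|\nabla V(\z)-\frac1m\sum_{k=1}^m\nabla V(\x_k)\Big\|\le\frac1{2m}\sum_{k=1}^m\norm{\x_k-\z}^2\le\frac1{2m}\sum_{k=1}^m\norm{\x_k}^2\le\frac1{32}.
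\]
Thus $\norm{\nabla V(\z)}\le\frac1{10}+\frac1{32}\le\frac14$. \qed

\section*{Appendix 2: Proof of Lemma~\ref{lem:probe}}

Suppose that $\x=\x_{k+1}$ is the first iterate that does not pass. Then $\x\ne0$, and $\norm{\x}\le1/8$ by Lemma~\ref{lem:one}. By \eqref{eq:h}, $\x^TA\x\le(\frac18+\frac1{16})\norm{\x}^2$, that is, $\x^TH\x\le-\norm{\x}^2/16$. The returned point $\z$ is parallel to $\x$, has norm $1/8$, and satisfies $\nabla V(0)^T\z\le0$. By \eqref{eq:t2},
\[
V(\z)\le-\frac1{2\cdot16\cdot64}+\frac1{6\cdot512}=-\frac1{6144}\le-10^{-4}.
\]

Now let $\lambda_{\min}(H)<-1/2$, with unit eigenvector $\bv$. The starting points of surviving runs form a closed subset of $\mathbb B_0(r)$, because $S$ and $\nabla F$ are continuous. By Lemma~\ref{lem:two}, this set meets each line parallel to $\bv$ in a set of diameter at most $\omega r$. Its volume is therefore at most $\omega r$ times the volume of a $(d-1)$-dimensional ball of radius $r$. Its probability is at most
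\[
\omega\,\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma(d/2+1/2)}\le\omega\sqrt{\frac{d+1}{2\pi}}\le\omega\sqrt d=\frac\delta R.
\]
This proves the lemma. \qed

\section*{Appendix 3: Proof of Lemma~\ref{lem:one}}

By \eqref{eq:par}, $b=\omega/(320m\sqrt T)\le1/8$.

\medskip\noindent\textbf{Bounding one step.} Let $\norm{\y}\le1$. The objective in \eqref{eq:sub} with $\g=\nabla F(\y)$ is $M$-strongly convex. Its gradient at $\p=-\y$ equals $\frac14\y+\bh(\y)+\bn(-\y)-M\y$. By \eqref{eq:n} and \eqref{eq:h}, this has norm at most $2M\norm{\y}$. So the minimizer is within $2\norm{\y}$ of $-\y$, and
\begin{equation}\label{eq:double}
\norm{\y_k}\le1\quad\Longrightarrow\quad\norm{\x_{k+1}}\le2\norm{\y_k},\quad\norm{\p_k}\le3\norm{\y_k}.
\end{equation}

\medskip\noindent\textbf{A Lyapunov function.} Define
\[
E_k=F(\x_k)+\tfrac M2\norm{\w_k}^2,\qquad \Phi_k=\beta m\,\x_k^T\w_k+\tfrac12\norm{\x_k}^2,\qquad W_k=E_k+\tfrac14\Phi_k.
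\]
Suppose that $\x_k$ passes and $\norm{\x_k}\le1/8$. By \eqref{eq:h},
\[
|F(\x_k)-\tfrac12q(\x_k)|\le\tfrac5{12}\norm{\x_k}^3\le\tfrac1{16}\norm{\x_k}^2\le\tfrac12q(\x_k),
\]
so $0\le F(\x_k)\le q(\x_k)$. Also $\frac m4|\x_k^T\w_k|\le\frac M4\norm{\w_k}^2+\frac1{16}\norm{\x_k}^2$ and $\norm{\x_k}^2\le8q(\x_k)$. Together these give
\begin{equation}\label{eq:sand}
\tfrac M4\norm{\w_k}^2+\tfrac1{16}\norm{\x_k}^2\le W_k\le\tfrac52\big(q(\x_k)+M\norm{\w_k}^2\big).
\end{equation}

\medskip\noindent\textbf{Contraction.} Consider a step in which $\x_k,\y_k,\x_{k+1}$ have norm at most $b$ and $\x_{k+1}$ passes. Then $\norm{\p_k}\le2b\le1$. Drop the index $k$ and mark the index $k+1$ by a prime. Since $\frac M2(1-\beta^2)=m-\frac12$, Lemma~\ref{lem:energy} gives $\norm{\e}\le\norm{\p}/4$ and
\begin{equation}\label{eq:dE}
E'-E\le-(m-\tfrac52)\norm{\w}^2-\tfrac M4\norm{\p}^2.
\end{equation}
The displacement is $\s=\x'-\x=\beta\w+\p=\w'+\e$. Therefore
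$\frac12\norm{\x'}^2-\frac12\norm{\x}^2\le\s^T\x'=(\w'+\e)^T\x'$.
Using $\beta m+1=m$ and $m\,(\w')^T\x'=\beta m\,\w^T\x'-q(\x')/m$, we obtain
\[
\Phi'-\Phi\le\beta m\,\s^T\w-\frac{q(\x')}m+\e^T\x'.
\]
The first and last terms satisfy
\begin{align*}
\beta m\,\s^T\w&\le m\norm{\w}^2+m\norm{\p}\norm{\w}\le(m+1)\norm{\w}^2+\tfrac M4\norm{\p}^2,\\
\e^T\x'&\le\frac{\norm{\x'}^2}{16m}+4m\norm{\e}^2\le\frac{q(\x')}{2m}+\tfrac M4\norm{\p}^2.
\end{align*}
Combining these with \eqref{eq:dE} and $m\ge12$,
\[
W'-W\le-\frac{3m-11}4\norm{\w}^2-\frac M8\norm{\p}^2-\frac{q(\x')}{8m}
\le-\frac m2\big(\norm{\w}^2+\norm{\p}^2\big)-\frac{q(\x')}{8m}.
\]
Now $\norm{\w'}\le\norm{\w}+\frac54\norm{\p}$, so $\norm{\w'}^2\le4(\norm{\w}^2+\norm{\p}^2)$. By \eqref{eq:sand},
\begin{equation}\label{eq:contr}
W'-W\le-\frac{M\norm{\w'}^2+q(\x')}{8m}\le-\frac{W'}{20m}.
\end{equation}

\medskip\noindent\textbf{Induction.} We start from $W_1$, since $W_0$ cannot be bounded without a bound on $\norm{H}$. We have $\y_0=\x_0$, so \eqref{eq:double} gives $\norm{\x_1}\le2r$ and $\norm{\p_0}\le3r$. By Lemma~\ref{lem:energy}, $\norm{\w_1}=\norm{\p_0-\e_0}\le4r$. As $\nabla F(\x_1)=-M\w_1$, we get $q(\x_1)\le8Mr^2$. If $\x_1$ passes, then \eqref{eq:sand} gives $W_1\le64Mr^2$.

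Suppose that $\x_1,\dots,\x_k$ pass and have norm at most $b$, and that
\begin{equation}\label{eq:Wk}
W_k\le64Mr^2\Big(1+\frac1{20m}\Big)^{-(k-1)}.
\end{equation}
By \eqref{eq:sand}, $\norm{\y_k}\le\norm{\x_k}+\norm{\w_k}\le5\sqrt{W_k}\le40mr=b/2$. Hence $\norm{\x_{k+1}}\le b$ by \eqref{eq:double}. If $\x_{k+1}$ does not pass, the run ends. If it passes, \eqref{eq:contr} gives \eqref{eq:Wk} for $k+1$. This proves the first claim.

For a surviving run, use $\log(1+\frac1{20m})\ge\frac1{21m}$ and the choice of $T$ to get
\[
\norm{\x_T}\le4\sqrt{W_T}\le32mr\exp\Big(-\frac{T-1}{42m}\Big)\le32mr\cdot\frac{\omega}{256m}=\frac{\omega r}8.
\]
This proves the second claim. \qed

\section*{Appendix 4: Proof of Lemma~\ref{lem:two}}

For each run put $\g_k=\nabla F(\x_{k+1})$ and $\s_k=\x_{k+1}-\x_k$. A check mark denotes the value in the second run minus the value in the first. Thus $\check\x_0=t\bv$ and $\check\w_0=0$. The linear relations of a step carry over to the differences:
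\[
\check\s_k=\beta\check\w_k+\check\p_k,\qquad \check\w_{k+1}=\beta\check\w_k-\check\g_k/M,\qquad \check\e_k=\check\p_k+\check\g_k/M.
\]
We verify \eqref{eq:hyp} for these vectors, with $\tau=b^4$ and with the indefinite quadratic $Q(\x)=\frac12\x^TA\x$ in the role of $f$. By Lemma~\ref{lem:one}, in both runs all $\x_k,\y_k$ have norm at most $b$, and so $\norm{\p_k}\le1$.

First, \eqref{eq:h} gives $\norm{\check\g_k-A\check\x_{k+1}}\le b^2$. Since $A\succeq-I$,
\begin{align*}
Q(\check\x_{k+1})-Q(\check\x_k)&=(A\check\x_{k+1})^T\check\s_k-Q(\check\s_k)\\
&\le\check\g_k^T\check\s_k+b^2\norm{\check\s_k}+\tfrac12\norm{\check\s_k}^2
\le\check\g_k^T\check\s_k+\norm{\check\s_k}^2+\tfrac12b^4.
\end{align*}
Second, by \eqref{eq:err}, each run satisfies
\[
M\e_k=\tfrac14\p_k-\bn(\p_k)+\bh(\x_{k+1})-\bh(\y_k).
\]
Subtract the two identities and use \eqref{eq:n} and \eqref{eq:h}. This gives
\[
M\norm{\check\e_k}\le(\tfrac14+2\kappa)\norm{\check\p_k}+2b^2\le\tfrac M4\norm{\check\p_k}+2b^2,
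\]
and hence $\norm{\check\e_k}^2\le\frac18\norm{\check\p_k}^2+8b^4/M^2\le\frac14\norm{\check\p_k}^2+b^4/M$.

Both parts of \eqref{eq:hyp} hold, and $\frac M2(1-\beta^2)-2=m-\frac52>0$. By Lemma~\ref{lem:energy}, the quantity $Q(\check\x_k)+\frac M2\norm{\check\w_k}^2$ increases by at most $b^4$ per step. Its initial value is $Q(t\bv)\le-t^2/8$, because $\bv^TA\bv<-1/4$. By Lemma~\ref{lem:one}, $\norm{\check\x_T}\le\omega r/4$, so its final value is at least $-\frac12\norm{\check\x_T}^2\ge-\omega^2r^2/32$. Therefore
\[
t^2\le\frac{\omega^2r^2}4+8Tb^4.
\]
The choice of $r$ gives $8Tb^4=8T(80m)^4r^4=\omega^2r^2/2$. Hence $|t|\le\omega r$. \qed

\section*{Appendix 5: Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{The objectives.} Write $\sigma(\x)=\sqrt{1+\norm{\x}^2}$ and $\bu(\x)=\x/\sigma(\x)$. For a unit vector $\bv$, let
\[
U(\x)=\sigma(\x)-\frac{3(\bv^T\x)^2}{4\sigma(\x)}.
\]
Then $U\ge\sigma/4$ and $U(0)=1$, so a minimizer exists and $U(0)-\min U\le1$.

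The function $U$ is the restriction to $X=(1,\x)$ of $G(X)=\norm{X}-\frac34((0,\bv)^TX)^2/\norm{X}$. This function is smooth on $\mathbb R^{d+1}\setminus\{0\}$ and positively homogeneous of degree one. For $j=1,2,3$, its $j$th derivative thus has norm at most $L_{j-1}\norm{X}^{1-j}$ for some constant $L_{j-1}$. These constants can be chosen independently of $d$ and $\bv$, because $X$, $(0,\bv)$ and the directions of differentiation span at most five dimensions. As $\norm{(1,\x)}\ge1$, the Lipschitz bounds in (i) follow. Direct differentiation gives
\[
\nabla U(\x)=\bu(\x)-\frac{3\,\bv^T\x}{2\sigma(\x)}\bv+\frac{3(\bv^T\x)^2}{4\sigma(\x)^2}\bu(\x),\qquad \nabla^2U(0)=I-\tfrac32\bv\bv^T.
\]
In particular, $U(\y)$ and $\norm{\nabla U(\y)}$ depend only on $\norm{\y}$ and $\bv^T\y$.

Let $K=\{\y:|\bv^T\y|\le\norm{\y}/4\}$. For $\y\in K$,
\begin{equation}\label{eq:cone}
\norm{\nabla U(\y)-\bu(\y)}\le(\tfrac38+\tfrac3{64})\norm{\bu(\y)}\le\tfrac12\norm{\bu(\y)}.
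\end{equation}
Let $\epsilon\le\epsilon_0:=\min\{1/4,1/(25L_2)\}$. If $\y\in K$ is an $\epsilon$-FOSP, then $\norm{\bu(\y)}\le2\epsilon\le1/2$, and so $\norm{\y}\le4\epsilon$. It follows that
\[
\lambda_{\min}(\nabla^2U(\y))\le-\tfrac12+4L_2\epsilon<-\tfrac15\le-\sqrt{L_2\epsilon}.
\]
Thus $K$ contains no $\epsilon$-SOSP.

\medskip\noindent\textbf{The surrogates.} Put $\boldsymbol\zeta=\nabla U(\y)-\bu(\y)$. If $\y\notin K$ or $\boldsymbol\zeta=0$, let $B(\y)=I$. Otherwise let $P$ be the Householder reflection that sends $\bu(\y)/\norm{\bu(\y)}$ to $\boldsymbol\zeta/\norm{\boldsymbol\zeta}$, or the identity if these vectors coincide, and set
\[
B(\y)=I+\frac{\norm{\boldsymbol\zeta}}{\norm{\bu(\y)}}P.
\]
The matrix $B(\y)$ is symmetric, and $\frac12I\preceq B(\y)\preceq\frac32I$ by \eqref{eq:cone}. Define
\[
\tilde U(\x;\y)=U(\y)+\nabla U(\y)^T(\x-\y)+\tfrac12(\x-\y)^TB(\y)(\x-\y).
\]
This completes the proof of (i). For $\y\in K$ we have $B(\y)\bu(\y)=\nabla U(\y)$. Hence $\hat\x(\y)=\y-\bu(\y)$ on $K$, an expression that does not involve $\bv$.

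\medskip\noindent\textbf{The query bound.} We may assume that $k+1\le d$ and that exactly $k$ queries are made. Fix the internal randomness of the algorithm and draw $\bv$ uniformly from the unit sphere. Consider a modified run in which $\hat\x(\y)$ is replaced by $\y-\bu(\y)$ in every answer. Let $\y_1,\dots,\y_k$ be its queries and $\y_{k+1}$ its output. Each $\y_j$ is a function of $\bv^T\y_1,\dots,\bv^T\y_{j-1}$.

Apply Gram--Schmidt to these points, adding a new direction by a fixed rule whenever $\y_j$ lies in the span already built. This gives orthonormal vectors $\bo_1,\dots,\bo_{k+1}$ with $\y_j\in\mathrm{span}(\bo_1,\dots,\bo_j)$. Put $\alpha_j=\bv^T\bo_j$. Then $\bo_j$ is a function of $\alpha_1,\dots,\alpha_{j-1}$. By induction on $j$, given these numbers, the component of $\bv$ orthogonal to $\bo_1,\dots,\bo_{j-1}$ is uniform on a sphere in that orthogonal complement. Hence
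\[
\mathbb E[\alpha_j^2\mid\alpha_1,\dots,\alpha_{j-1}]=\frac{1-\sum_{i<j}\alpha_i^2}{d-j+1},
\]
and so $\mathbb E\alpha_j^2=1/d$ for every $j$. By Markov's inequality, $\sum_{j\le k+1}\alpha_j^2\le1/16$ with probability at least $1-16(k+1)/d$.

On this event all of $\y_1,\dots,\y_{k+1}$ lie in $K$. The modified answers are then the true answers, so the true run also outputs $\y_{k+1}$, which is not an $\epsilon$-SOSP. Averaging over the internal randomness, the success probability for a uniformly random $\bv$ is at most $16(k+1)/d$. The same bound therefore holds for some fixed $\bv$, which proves (ii). \qed

\end{document}
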